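# One Counter Is Enough: The Memory Cost of Low-Regret Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Inference (HI), a device uses the confidence of a small local model to decide whether to offload a sample to a remote model. Chattopadhyay, Sutar, Champati and Moharir assumed that local accuracy is monotone in the confidence and obtained $O(\log T)$ regret with statistics for each of the $K$ confidence levels. Under adversarial arrivals, their guarantee is the same whether or not the policy uses monotonicity. We show that monotonicity saves memory, and we determine how much. A deterministic policy with logarithmic regret needs $(K-1+o(1))\log_2\log T$ bits for arbitrary accuracy curves and $(1+o(1))\log_2\log T$ bits for monotone ones, and both amounts suffice. For randomized policies facing an adversary that sees their decisions, the smaller amount is the answer for both classes. Every policy needs $\Omega(\log\log T)$ bits, even with a free clock and a fixed arrival sequence. We also give a deterministic policy with logarithmic regret that uses eight registers and constant time per sample.

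**Index Terms:** Hierarchical Inference, Online Learning, Finite Memory, Adversarial Arrivals

## I. Introduction

An HI device runs a compact classifier on every sample. It then either accepts the answer or pays to consult a server, and only in the second case does it learn whether the answer was right. The rule that makes this choice has to share a small memory with the classifier.

Chattopadhyay et al. [1] model the probability of a correct local answer as an unknown non-decreasing function of a confidence score with $K$ values. They give two deterministic policies with $O(\log T)$ regret: HI-LCB, which uses monotonicity, and HI-LCB-lite, which ignores it. Both store a count and an estimate for every level, which takes order $K\log T$ bits. A 16-bit score has $K=65{,}536$.

Under adversarial arrivals the two policies have the same regret bound and the same space, and the one that ignores monotonicity is faster. This suggests a question: *how much must an HI policy remember to have logarithmic regret under adversarial arrivals, and does monotonicity change the answer?*

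### A. Our Contributions

*Modeling Contribution:* We measure memory by the number of states a policy can carry from one slot to the next. The slot number is free. A policy uses $\kappa$ *counters* if it has at most $(\log T)^{\kappa+o(1)}$ states up to slot $T$. One counter is thus just enough to count to $\log T$.

*Algorithmic and Analytical Contributions:* For fixed $K\ge2$, the least number of counters that permits $O(\log T)$ regret on every instance is as follows. An oblivious adversary fixes the arrivals in advance, as in [1]. A reactive one sees past decisions.

| Policy | Adversary | Monotone accuracy | Arbitrary accuracy |
|---|---|---|---|
| Deterministic | Oblivious or reactive | $1$ | $K-1$ |
| Randomized | Reactive | $1$ | $1$ |
| Randomized | Oblivious | in $[1/4,1]$ | in $[1/4,1]$ |

- One policy, HI-Tally, gives all the upper bounds in the table through three closing rules.
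- The lower bounds hold even if the horizon and the offloading cost are known. With fewer counters than they require, a deterministic policy has regret at least $T^{1/2-o(1)}$.
- A simpler policy, HI-Sweep, removes the per-level table altogether. It uses $O(\log K+\log\log T)$ bits, and this order is optimal among all policies.

### B. Related Work

Online learning of HI thresholds was studied in [2], [3], and its feedback is that of apple tasting [4]. We know of no earlier memory lower bound for HI.

Liau et al. [5] obtain logarithmic regret for stochastic bandits with $O(1)$ words. We borrow their halving of a precision parameter and their squared epoch lengths, which they credit to Auer and Ortner. Their learner can examine one arm at a time. Ours cannot, because the adversary may withhold the level being examined.

Hellman and Cover [6] determined the error of time-invariant finite-state tests, and Managoli and Prabhakaran [7] study an adversarial version. With a clock and i.i.d. data, a constant number of states gives vanishing error [8], [9]; see the survey [10]. Our lower bounds show that adversarial arrivals restore the need for growing memory.

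Theorem 3(a) labels states by the letter counts that can reach them. This idea comes from lower bounds for deterministic approximate counting [11], [12]. Lemma 4 is an approximate analogue, for stochastic matrices, of Jecker's Ramsey theorem for monoids [13], in the spirit of Blackwell's decomposition of non-homogeneous chains [14]. The last step of Theorem 3(c) is a Hellman–Cover bound, derived from the tree theorem used in [15].

## II. Setting

### A. Inference Task and Cost Model

The confidence takes values $\phi_1<\dots<\phi_K$, which we call levels $1,\dots,K$, with $K\ge2$. The sample in slot $t$ has level $j_t$. Its local inference is correct with probability $f(\phi_{j_t})$, independently of everything else. Let $\eta_t$ be the indicator of an error.

Accepting costs $\eta_t$ and reveals nothing. Offloading costs $\Gamma_t$ and reveals $(\eta_t,\Gamma_t)$. The costs $\Gamma_t\in[0,1]$ are i.i.d. with unknown mean $\gamma$. An instance is *monotone* if $f$ is non-decreasing.

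Put $Z_t=\Gamma_t-\eta_t\in[-1,1]$. At level $j$ its mean is
$$\mu_j=\gamma-1+f(\phi_j).$$
Level $j$ is *high* if $\mu_j>0$ and *low* otherwise. We write $\Delta=\min_j|\mu_j|$ and $\Delta_{\max}=\max_j|\mu_j|$. We write $\Delta_H$ for the least $\mu_j$ of a high level, with $\Delta_H=1$ if there is none.

### B. Arrival Processes

An *oblivious* adversary fixes $j_1,j_2,\dots$ with knowledge of the policy and the instance. A *reactive* adversary chooses $j_t$ as a function of the earlier decisions to accept or offload. It sees neither the feedback nor the memory.

### C. Memory

An *$m$-state policy* starts in a fixed state. Its decision in slot $t$ depends on $t$, the state and $j_t$. Its next state depends on these, the decision and any feedback. A randomized policy may also use fresh random bits in each slot. For an anytime policy the number of states may grow with $t$, but the bound must hold on every run.

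### D. Performance Metric

The benchmark $\pi^*$ accepts exactly the high levels. On monotone instances it is the best static threshold [1, Lemma 1]. The regret is
$$R(T)=\sup\ \mathbb E\sum_{t\le T}|\mu_{j_t}|\,\mathbf 1\{\text{the decision in slot } t\text{ differs from that of }\pi^*\},$$
where the supremum is over adversaries of the stated kind. For oblivious adversaries and monotone instances, this is the adversarial regret of [1].

## III. Our Policies: HI-Sweep and HI-Tally

Both policies work in epochs ending at slots $2^{2^k}$, $k\ge1$, and forget everything between epochs. Let $\bar T$ be the last slot of the current epoch, and put $\lambda=\ln\bar T$. The values of $\lambda$ over the epochs begun by slot $T\ge2$ sum to at most $4\ln T$.

### A. HI-Sweep

HI-Sweep keeps pointers $l\le c<r$. Levels up to $l$ have been found low, and levels from $r$ on have been found high. The pointer $c$ divides the remaining levels into two pools. Each pool has one batch, stored as a count and a sum.

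**Algorithm 1: HI-Sweep (one epoch).** The parameter is $\epsilon_0\in(0,1]$. Start with $l=c=0$, $r=K+1$ and $\epsilon=1/2$. In each slot:

1. Accept if $j_t\ge r$, and offload otherwise.
2. If $l<j_t<r$, round $Z_t$ to the nearest multiple of $\epsilon/2$. Add it to the lower batch if $j_t\le c$, and to the upper batch otherwise. A batch is full at $\lceil16\lambda/\epsilon^2\rceil$ samples.
3. When the upper batch is full, decrease $r$ by one if its mean exceeds $\epsilon$, and increase $c$ by one otherwise. Empty the batch.
4. When the lower batch is full and its mean is below $-\epsilon$, increase $l$ by one and empty the batch.
5. When the lower batch is full and its mean is at least $-\epsilon$, set $c=l$ and empty both batches. Halve $\epsilon$ unless this takes it below $\epsilon_0/\log_2\bar T$.

An inconclusive batch may reflect small gaps, or it may mix high and low levels. Step 3 guesses the latter. Step 5 detects a wrong guess.

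### B. HI-Tally

Set
$$L=\lceil4\ln\lambda\rceil,\qquad W=L^2,\qquad N=\lceil3\lambda/L\rceil .$$
Every level begins the epoch *open*, and open levels are offloaded. A level may later be *closed* with the label accept or offload, which fixes its decision for the rest of the epoch.

Each open level runs short tests, one after another, on its own samples. A test stores its length $n$ and the sum $S$ of the values $\lfloor LZ_t\rfloor/L$. It ends with the verdict *pass* as soon as $S\ge\sqrt{2nL}$. If it reaches length $W$ without passing, its verdict is *fail*.

**Algorithm 2: HI-Tally (one epoch).** While some level is open, repeat the following *attempt*.

1. Discard all unfinished tests.
2. *Stage 1.* Ignore each level's verdicts up to and including its first pass in this attempt. Every later pass of that level is *scored*. A later fail starts Stage 2.
3. *Stage 2.* Erase all scores. Every subsequent fail, of any level, is scored. Any pass *aborts* the attempt.
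4. End the attempt as soon as the closing rule closes a level. The label is accept in Stage 1 and offload in Stage 2.

There are three closing rules.

- **Pooled rule.** When the stage has scored $N$ verdicts, close the highest open level in Stage 1, or the lowest in Stage 2.
- **Sampled rule.** Draw an open level $J$ uniformly at the start of the attempt. Close $J$ when it has scored $N$ verdicts in the stage. Whenever another level scores, abandon the attempt with probability $1/(4KN)$.
- **Timed rule.** Give a level a counter when it first scores in the stage, and close it when it has scored $N$ verdicts. If $K-1$ levels already have counters when the remaining level $j_0$ first scores, start a timer instead. From then on, let $u$ count the slots whose index is divisible by $N$. Let $w$ be the length of the longest test both begun and completed since then, initially $1$. Close $j_0$ when $u\ge Kw+2$. The timer ends with the stage.

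*Remark 1.* The tests are so short that a long flood of a low level will produce a false pass, and this destroys the score of Stage 1. Stage 2 uses the same flood to close a level, so the loss cannot recur often.

## IV. Analytical Results and Discussion

Throughout, $C$ denotes an absolute constant. The upper bounds hold against reactive adversaries, and hence against oblivious ones.

**Theorem 1 (Constant Space).** *HI-Sweep is deterministic and takes $O(1)$ arithmetic operations per sample. Its eight registers hold $3\log_2K+O(\log\log T+\log(1/\epsilon_0))$ bits. On every monotone instance with $\Delta>0$, and for all $T\ge2$,*
$$R(T)\le C\,\frac{K\Delta_{\max}}{\Delta^2}\log T+2^{4\epsilon_0/\Delta}.$$

When the gaps are comparable, the leading term is $O(K\Delta^{-1}\log T)$, which is also the worst case of the bound in [1].

**Theorem 2 (Fewest Counters).** *Apart from counters with range at most $N$, HI-Tally uses $O(K\log\log\log T)$ bits. Up to an additive constant depending on $K$ and $\Delta_H$, the following hold.*

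*(a) The pooled rule is deterministic and uses one counter. It has $R(T)\le CK\Delta_H^{-1}\log T$ on every monotone instance.*

*(b) The sampled rule uses one counter. It has $R(T)\le CK^3\Delta_H^{-1}\log T$ on every instance.*

*(c) The timed rule is deterministic and uses $K-1$ counters. It has $R(T)\le CK^2\Delta_H^{-2}\log T$ on every instance.*

Our additive constant is doubly exponential in $\Delta_H^{-2}$. Theorem 2 therefore serves to locate the limit, while HI-Sweep is the more practical policy.

For the lower bounds, call an instance *simple* if $\Gamma_t\equiv1/2$ and $f$ takes values in $\{0,\frac13,\frac23,1\}$.

**Theorem 3 (Lower Bounds on Memory).** *Fix $T$ and an $m$-state policy, which may depend on $T$. Let $R\ge1$ bound its regret at time $T$ on all simple monotone instances against oblivious adversaries.*

*(a) If the policy is deterministic, then, with $d=1$,*
$$R^2\ge\frac{T}{72d}\,3^{-(2m)^{1/d}}.$$
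*If $R$ also bounds its regret on all other simple instances, this holds with $d=K-1$.*

*(b) If $R$ also bounds the regret against reactive adversaries, then $T\le(108mR)^{2m+1}$.*

*(c) In all cases, $\log T\le Cm^3(m+\log R)$.*

*(d) If $m\le K$, then $R\ge T/(4K(K+1))$.*

There are finitely many simple instances, so logarithmic regret on each gives $R=O(\log T)$. Parts (a), (b) and (c) then give, respectively,
$$m=\Omega\big((\log T)^{d}\big),\qquad m=\Omega\Big(\frac{\log T}{\log\log T}\Big),\qquad m=\Omega\big((\log T)^{1/4}\big).$$
Together with Theorem 2, these prove the table in Section I. Parts (c) and (d) show that the order $\log K+\log\log T$ in Theorem 1 cannot be improved.

*Remark 2.* The factor $K-1$ is a cost of attribution. After many correct inferences, a deterministic policy knows that some level has supplied enough evidence, but it needs separate counts to know which. Monotonicity lets it credit all the evidence to the highest open level. Randomization lets it guess.

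## V. Proof Outlines

### A. Theorem 1

Every full batch moves a pointer or triggers Step 5. Step 5 is triggered only when level $c$ has been shown to satisfy both $\mu_c<2\epsilon$ and $\mu_c>-2\epsilon$. So $\epsilon$ stays above $\Delta/4$, and each precision uses $O(K)$ batches.

### B. Theorem 2

An abort essentially requires a false pass of one level to fall close to one of a few slots determined by another level. The levels are independent during an attempt, so this is unlikely however long the attempt lasts. A wrong label requires $N$ wrong verdicts in one stage, which has probability at most $\bar T^{-2}$.

### C. Theorem 3

In parts (a)–(c), the adversary uses level 1 to let time pass without giving information. In (a), we label each state by the least evidence with which it can be reached. Some label is absent in half the slots, and the adversary uses it as a barrier. Part (b) builds a similar barrier from the regret that can still be extracted from a state. In (c), we find arrival slots along which the policy behaves almost like a time-invariant chain. Part (d) is a counting argument.

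## VI. Conclusions

Under adversarial arrivals, monotone accuracy reduces the memory of deterministic HI learning from $K-1$ counters to one. It also permits a constant-time policy with no per-level table. One constant remains undetermined: for randomized policies against oblivious arrivals, we have proved only that the number of counters lies between $1/4$ and $1$.

## Appendix A

We use the Azuma–Hoeffding inequality in the following form. A sum of $n$ adapted variables in $[-1,1]$ exceeds the sum of their conditional means by $x$ or more with probability at most $e^{-x^2/(2n)}$. The same holds for the lower tail.

### A. Proof of Theorem 1

The registers are $l,c,r,\epsilon$, two counts and two sums. Their sizes follow from $\epsilon\ge\epsilon_0/\log_2\bar T$ and $\bar T\le T^2$.

The epochs with $\epsilon_0/\log_2\bar T>\Delta/4$ have total length at most $2^{4\epsilon_0/\Delta}$. Fix any other epoch. At all times the upper batch contains only levels in $(c,r)$, and the lower batch only levels in $(l,c]$.

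Let $\bar\mu$ be the average of $\mu_{j_t}$ over a batch. Membership of a batch is decided before $Z_t$ is seen. So a batch begun in a given slot becomes full with its unrounded mean at distance at least $\epsilon/2$ from $\bar\mu$ with probability at most $2\bar T^{-2}$. Outside an event of probability $2/\bar T$, every full batch therefore has rounded mean at distance less than $\epsilon$ from $\bar\mu$. The exceptional event contributes at most $2$ to the regret. Outside it, monotonicity gives the following.

- When $r$ decreases, $\bar\mu>0$, so the new $r$ is high.
- When $l$ increases, $\bar\mu<0$, so the new $l$ is low.
- When $c$ increases, $\bar\mu<2\epsilon$, so the new $c$ has $\mu_c<2\epsilon$. Hence $\mu_c<2\epsilon$ whenever $c>l$.
- When Step 5 is triggered, $c>l$ and $\mu_c\ge\bar\mu>-2\epsilon$. Thus $\Delta<2\epsilon$, the halving takes place, and the new $\epsilon$ exceeds $\Delta/4$.

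By the first two facts, only samples placed in batches cause regret. For one value of $\epsilon$ there are at most $K$ full upper batches, since each reduces $r-c$. There are also at most $K+1$ full lower batches and two unfinished batches. Summing over the dyadic values $\epsilon>\Delta/4$ gives $O(K\lambda/\Delta^2)$ samples, each costing at most $\Delta_{\max}$. Summing over epochs completes the proof. ∎

### B. Proof of Theorem 2

Each test takes $O(\log L)$ bits, and the pair $(u,w)$ takes $O(\log(KL))$ bits. Each level needs $O(1)$ further bits for its status. This proves the memory claim.

Put $\delta=We^{-L}=\lambda^{-4+o(1)}$. We may discard finitely many epochs, depending on $K$ and $\Delta_H$. So assume that
$$L\ge32/\Delta_H^2,\qquad 2KW\le N,\qquad \delta\le e^{-3L/4},$$
and that $\lambda$ is large enough for the estimates below. A verdict is *wrong* if it is a pass at a low level or a fail at a high level.

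Condition on the history before an attempt. While the attempt lasts, the decision is a fixed function of the level, so even a reactive adversary follows a fixed sequence. Extend that sequence to the end of the epoch as though the attempt never ended. Running the tests along it gives one stream of verdicts for each open level, and these streams are independent.

**Lemma 1.** *At a low level, a test passes with probability at most $\delta$, and any given sample ends a passing test with probability at most $\delta$. At a high level $j$, a test passes within $n_j=\lceil32L/\mu_j^2\rceil$ samples with probability at least $1-\delta$, and its expected regret is $O(L/\Delta_H)$.*

*Proof.* At a low level, the rounded values have mean at most zero. So $n$ specified samples have sum at least $\sqrt{2nL}$ with probability at most $e^{-L}$. A union bound over $n\le W$ gives both claims.

At a high level, the rounded mean is at least $\mu_j/2$. We have $n_j\le W$ and $n_j\mu_j/2\ge2\sqrt{2n_jL}$. So the test has not passed by length $n_j$ with probability at most $e^{-L}$. Its expected length is at most $n_j+1$, and each sample costs $\mu_j$. ∎

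**Lemma 2.** *Given the history before it, a stage scores $N$ wrong verdicts with probability at most $\bar T^{-2}$.*

*Proof.* In Stage 1, the scored verdicts of a level come from consecutive tests following its first pass. In Stage 2, all but its first scored verdict come from consecutive tests begun in that stage. In either case they are all of one kind.

By Lemma 1 and independence across levels, each level $j$ scores at least $x_j$ wrong verdicts with joint probability at most $\prod_j\delta^{\max(x_j-1,0)}$. Summing over vectors with $\sum_jx_j=N$ gives at most
$$(N+1)^K\delta^{N-K}\le\lambda^{O(K)}\,\bar T^{-9/4}\le\bar T^{-2}.\qquad∎$$

**Lemma 3.** *Let $M=4KWN$. An attempt run without any closing rule is aborted before either stage has scored $M$ verdicts with probability at most $1/2$.*

*Proof.* Mark the slots of the first $M+1$ verdicts of each high level. For each low level, mark the slot of the verdict following its first pass. Consider three conditions, each restricted to the verdicts and samples that exist.

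1. The first $M+1$ verdicts of every high level are passes.
2. At every low level, the $M+1$ verdicts following the first pass are fails.
3. For every mark of a level $i$ and every low level $j\ne i$, no pass of $j$ occurs at any of its $(M+1)W$ samples immediately before the mark or its $(M+1)W$ samples immediately after it.

The marks of $i$ are independent of the samples of $j$. By Lemma 1, some condition fails with probability $O(K^2M^2W\delta)=\lambda^{-2+o(1)}\le1/2$.

Suppose all three hold and the attempt is aborted before either stage scores $M$. By condition 1, each high level gives at most $M$ verdicts in Stage 1, all passes. So Stage 2 is started by a low level $j$, and by condition 2 it starts at the mark of $j$. Let $i$ be the level whose pass causes the abort.

If $i$ is low, this pass is among its first $M$ verdicts after the mark of $j$, and hence within its next $MW$ samples. This contradicts condition 2 if $i=j$, and condition 3 otherwise.

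If $i$ is high, its first verdict in Stage 2 is marked and is a pass, so the abort occurs at a mark of $i$. Between the first pass of $j$ and this mark, level $j$ gave at most $M$ verdicts. It therefore had fewer than $(M+1)W$ samples in between, contradicting condition 3. ∎

*Proof of Theorem 2.* We first show that a wrong label requires $N$ wrong verdicts scored in one stage. Under the pooled rule, monotonicity implies that the label is wrong only if all open levels are low in Stage 1, or all are high in Stage 2. Then every scored verdict is wrong.

Under the other rules, it suffices to show that the closed level has itself scored $N$ verdicts. This needs checking only for a closure by the timer. When the timer starts, all $K$ levels are open and have scored. So every later sample of the stage belongs to a test, and every later verdict is scored or ends the stage. Once $u\ge Kw+2$, at least $(Kw+1)N$ slots have elapsed. Tests that straddle either end of this period occupy at most $2KW\le N$ slots. The remaining tests of levels other than $j_0$ occupy at most $(K-1)Nw$. This leaves at least $Nw$ slots for completed tests of $j_0$, each of length at most $w$, as required.

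By Lemma 2 and a union bound over stages, wrong labels contribute $O(1)$ expected regret per epoch. All other regret comes from tests at high levels.

Consider any class of such tests in one attempt, with membership decided when a test begins. At most $K$ of them are unfinished, and each fails with conditional probability at most $\delta\le1/2$. If the class contains $p$ passes in expectation, it therefore contains at most $2(p+K)$ tests in expectation. By Lemma 1, their expected regret is
$$O\big((p+K)L/\Delta_H\big).\tag{1}$$
The number of passes in an attempt is at most its Stage 1 score plus $K+1$.

Call an attempt *productive* if it closes a level or reaches the end of the epoch. An epoch has at most $K$ productive attempts. So if each attempt is productive with conditional probability at least $\beta$, the expected number of attempts is at most $K/\beta$.

(a) Lemma 3 gives $\beta=1/2$. The score is at most $N$, so by (1) an attempt costs $O(\lambda/\Delta_H)$.

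(b) By Lemma 3, with probability at least $1/2$ the attempt without a closing rule reaches a score of $KN$, or the end of the epoch, before it is aborted. At most $2KN$ verdicts are scored until then, so with probability at least $1/2$ no abandonment occurs. If the score $KN$ is reached, some level supplied $N$ of these verdicts, and independently $J$ is that level with probability at least $1/K$. Hence $\beta=1/(4K)$. The expected Stage 1 score is at most $N+4KN$, so by (1) an attempt costs $O(K\lambda/\Delta_H)$.

(c) A timer runs for at most $(KW+2)N$ slots. A stage thus scores fewer than $M$ verdicts, and Lemma 3 gives $\beta=1/2$.

Let $n^*=\lceil32L/\Delta_H^2\rceil$. A Stage 1 timer lasts at most $(Kn^*+2)N$ slots unless a test begun during it passes after more than $n^*$ samples. Each test does so with probability at most $\delta$. The expected duration is therefore at most
$$(Kn^*+2)N+(KW+2)^2N^2\delta=O(K\lambda/\Delta_H^2).$$
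Tests begun during this timer occupy at most its duration plus $KW$ slots, each with regret at most $1$. The other tests include at most $KN+2K+1$ passes, and (1) applies to them. So an attempt costs $O(K\lambda/\Delta_H^2)$.

In each case, multiply by $K/\beta$ and sum over epochs. ∎

### C. Proof of Theorem 3(a)

Let $P$ be the simple instance with $f(\phi_1)=0$ and $f=1$ elsewhere. For $j\ge2$, let $P_j$ differ from $P$ only in that $f(\phi_j)=1/3$. Both $P$ and $P_2$ are monotone. Call the levels $2,\dots,d+1$ *active*. Offloading an active level under $P$ has regret $1/2$, and accepting level $j$ under $P_j$ has regret $1/6$.

Under $P$, the run is determined by the arrivals. For a state $s$ reachable at the start of slot $t$ and an active level $j$, let $x_j(t,s)$ be the least number of level-$j$ arrivals in a sequence that reaches it. Different coordinates may be minimized by different sequences.

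Put $n=\lceil(2m)^{1/d}\rceil$. Each slot has at most $m$ vectors $x(t,s)$. So some $z\in\{0,\dots,n-1\}^d$ occurs among them in at most $Tm/n^d\le T/2$ slots.

Build a sequence $\sigma$ as follows, where $S_t$ is the current state. If $x_j(t,S_t)<z_j$ for some $j$, send such a level $j$. Otherwise send level 1. Sending $j$ raises $x_j$ by at most one and raises no other coordinate, and sending level 1 raises none. Hence $x(t,S_t)\le z$ throughout. Level 1 is sent only when $x(t,S_t)=z$, so $\sigma$ has at least $T/2$ active arrivals.

If $R>T/8$, the claim is immediate. Otherwise, since at most $2R$ active arrivals are offloaded, some interval contains at least
$$\frac{T/2-2R}{2R+1}\ge\frac{T}{12R}$$
active arrivals, all accepted. Some level $j$ accounts for a fraction $1/d$ of them.

Replace the part of $\sigma$ before this interval by a sequence of the same length that reaches the same state with at most $n-1$ arrivals of level $j$. Under $P_j$, all these arrivals are inferred correctly with probability at least $3^{-(n-1)}$. In that case the policy behaves as under $P$ until the interval ends. Therefore
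$$R\ge3^{-(n-1)}\,\frac{T}{72dR},$$
and $n-1\le(2m)^{1/d}$. ∎

### D. Proof of Theorem 3(b)

We use $P$ and $P_2$ and send only levels 1 and 2. Accepts and offloads refer to level 2. Let $v_t(s)$ be the largest expected number of accepts that a reactive adversary can obtain in slots $t,\dots,T$ under $P_2$, starting from state $s$. Set $v_{T+1}=0$. The initial state has $v_1\le6R$.

Put $n=\lceil8R\rceil$ and $B=12mn$. Consider the $2m$ intervals $(6RB^k,6RB^{k+1}]$ with $0\le k<2m$. For each $t$, at least $m$ of them contain no value of $v_{t+1}$. So one of them, say $(\theta,B\theta]$, has this property for at least $T/2$ slots $t$. Let $\sigma$ send level 2 in exactly those slots.

Run $\sigma$ under $P$, and cut time into *stretches* after each offload. A stretch is *safe* if it starts in a slot $t$ and state $s$ with $v_t(s)\le\theta$. The first stretch is safe.

Until the feedback of its final offload, a stretch has the same law under $P$ and $P_2$. So a safe stretch contains at most $\theta$ accepts in expectation.

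Let $\tau$ be the slot of the offload that ends a safe stretch, with $\tau=\infty$ if there is none. For a fixed state $s'$, a reactive adversary can follow $\sigma$ through slot $\tau$ and then play optimally for $(\tau+1,s')$. Under $P_2$, the feedback at $\tau$ agrees with that under $P$ with probability $1/3$. Hence
$$\theta\ge\tfrac13\,\mathbb E_P\big[v_{\tau+1}(s');\ \tau\le T,\ S_{\tau+1}=s'\big].$$
Summing over $s'$ gives $\mathbb E_P[v_{\tau+1}(S_{\tau+1});\tau\le T]\le3m\theta$. By the choice of $\sigma$, any value of $v_{\tau+1}$ above $\theta$ is above $B\theta$. So a safe stretch is followed by an unsafe one with probability at most $3m/B=1/(4n)$.

The expected number of offloads is at most $2R$, so there are $n$ or more with probability at most $1/4$. Thus, with probability at least $1/2$, there are fewer than $n$ offloads and every stretch is safe. On this event there are at least $T/2-n$ accepts. The safe stretches among the first $n$ contain at most $n\theta$ accepts in expectation, so
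$$\tfrac12(T/2-n)\le n\theta\le n^2B^{2m-1}.$$
This gives $T\le B^{2m+1}$, and $B\le108mR$. ∎

### E. Proof of Theorem 3(c)

Write $\|\cdot\|$ for the largest $\ell_1$ norm of a row, and $D_{s,t}=D_s\cdots D_{t-1}$.

**Lemma 4.** *Let $D_1,\dots,D_T$ be stochastic $m\times m$ matrices, and let $B,q\ge3$ be integers with $T\ge((B+1)q^2)^m$. There are $k\le m$, times $t_0<\dots<t_B\le T+1$, and stochastic matrices $U_s$ of size $m\times k$ and $V_t$ of size $k\times m$, such that*
$$\|D_{s,t}-U_sV_t\|\le12m^2/q$$
*whenever $t_0\le s\le t_b$ and $t_{b+2}\le t\le t_B$ for some $b$.*

*Proof.* Draw random maps $F_t$ with $F_t(x)\sim D_t(x,\cdot)$, independently over $t$ and $x$. Let $F_{s,t}$ be their composition over $[s,t)$. The *rank* of an interval is the size of the image of this map. It is at most the rank of any subinterval.

*Choice of the times.* Put $\ell_k=((B+1)q^2)^{m-k}$. Take the least $k\ge1$ such that every interval of length $\ell_k$ has rank at most $k$ with probability at least $1-1/q$. The value $k=m$ qualifies.

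Some interval of length $(B+1)\ell_k$ has rank at least $k$ with probability at least $1-1/q$. This is trivial for $k=1$. If it failed for $k>1$, every interval of length $\ell_{k-1}$ would split into $q^2$ independent pieces, each of rank below $k$ with probability above $1/q$. Since $(1-1/q)^{q^2}\le1/q$, this would contradict the minimality of $k$.

Split that interval into $B+1$ blocks of length $\ell_k$, with right endpoints $t_0,\dots,t_B$. With probability at least $1-2/q$, the first block has rank at most $k$ and the whole interval has rank at least $k$. Conditioning on the map of the first block, we find distinct states $s_1,\dots,s_k$ on which $F_{t_0,t_B}$ is injective with probability at least $1-2/q$. Put $X_i(t)=F_{t_0,t}(s_i)$, and let row $i$ of $V_t$ be its law.

*Definition of $U_s$.* Given $s$, take the least $b$ with $t_b\ge s$, and put $t'=t_{b+1}$. Fix a state $x$. Except with probability $3/q$, the interval $[s,t')$ has rank at most $k$ and the $X_i(t')$ are distinct. Then $F_{s,t'}(x)=X_I(t')$ for a unique index $I$. Set $I=1$ otherwise. Let row $x$ of $U_s$ be the law of $I$.

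*The estimate.* Let $G=F_{t',t}$, where $t\ge t_{b+2}$. Take variables $Y_i\sim V_{t'}(i,\cdot)$, independent of each other and of the maps.

Two trajectories driven by the maps move as independent chains until they meet. So for $i\ne j$, independent chains started from $s_i$ and $s_j$ at $t_0$ meet by $t_B$ with probability at most $2/q$. Each of the pairs $(Y_i,Y_j)$ and $(X_i(t'),Y_j)$ has the law of those two chains at time $t'$ and is independent of $G$. Hence
$$\Pr\big(G(Y_i)=G(Y_j)\big)\le2/q,\qquad\Pr\big(G(X_i(t'))=G(Y_j)\big)\le2/q .$$
Also, $G$ has rank at most $k$ except with probability $1/q$.

Outside events of total probability at most $3k^2/q$, the points $G(Y_i)$ therefore exhaust the image of $G$, and $G(X_i(t'))=G(Y_i)$ for every $i$. So $F_{s,t}(x)=G(Y_I)$ except with probability $6m^2/q$. Since $I$ is independent of $(G,Y_1,\dots,Y_k)$, the law of $G(Y_I)$ is row $x$ of $U_sV_t$. ∎

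*Proof of Theorem 3(c).* Let the instances $+$ and $-$ differ from $P$ in that $f(\phi_2)=2/3$ and $1/3$, respectively. Both are monotone. Let $D_t$ be the transition matrix of the policy on level 1 in slot $t$, which is the same for both. Let $A_t^\pm$ be its transition matrices on level 2. Their entries are within a factor $2$ of each other. Let $a_t$ be the column vector of probabilities of accepting level 2.

Set
$$h=\lceil8\cdot4^mR\rceil,\qquad n=2mh,\qquad q=28m^2n^2,\qquad B=3n(q+1)^{4m^2}.$$
The logarithm of $((B+1)q^2)^m$ is $O(m^3(m+\log R))$. So it suffices to derive a contradiction from $T\ge((B+1)q^2)^m$.

*Reduction to a time-invariant chain.* Apply Lemma 4. Colour each slot $\tau=t_{3b}$, $0\le b<B/3$, by the entries of $V_\tau$, $A_\tau^\pm U_{\tau+1}$ and $a_\tau$, rounded down to multiples of $1/q$. There are at most $(q+1)^{4m^2}$ colours, so some slots $\tau_0<\dots<\tau_{n-1}$ share one. Send level 2 in these slots and level 1 elsewhere. Define
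$$Q^\pm=A^\pm_{\tau_0}U_{\tau_0+1}V_{\tau_0},\qquad a=a_{\tau_0}.$$
The true transition matrix from $\tau_i$ to $\tau_{i+1}$ is $A^\pm_{\tau_i}D_{\tau_i+1,\tau_{i+1}}$. By Lemma 4 and the colouring, it is within $14m^2/q$ of $Q^\pm$.

The state at $\tau_0$ has the same law $\nu$ in both instances. So the probability of accepting at $\tau_i$ is within $14m^2n/q=1/(2n)$ of $p_i^\pm=\nu(Q^\pm)^ia$. A wrong decision at level 2 costs $1/6$. Adding the two regrets gives
$$12R\ge\sum_{i<n}(1-p_i^++p_i^-)-1.\tag{2}$$

*The time-invariant bound.* Put $\rho=1-1/h$. The distribution
$$\pi^\pm=h^{-1}\sum_{i\ge0}\rho^i\nu(Q^\pm)^i$$
is the unique stationary law of $\rho Q^\pm+(1-\rho)\mathbf 1\nu$. The entries of these two matrices are within a factor $2$ of each other.

The Markov chain tree theorem [15] states that a unique stationary law gives each state $s$ a mass proportional to the sum, over spanning trees directed towards $s$, of the product of their $m-1$ transition probabilities. Hence $\pi^-\ge4^{1-m}\pi^+$ entrywise, and
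$$\sum_{i\ge0}\rho^i(1-p_i^++p_i^-)=h\big(\pi^+(\mathbf 1-a)+\pi^-a\big)\ge4^{1-m}h.$$
The terms with $i\ge n$ contribute at most $2h\rho^n\le2he^{-2m}\le2h\,4^{-m}$. So (2) gives $12R\ge2h\,4^{-m}-1\ge16R-1$, which contradicts $R\ge1$. ∎

### F. Proof of Theorem 3(d)

Take the $K+1$ simple monotone instances with $f\in\{0,1\}$. Let the arrivals be i.i.d. uniform, which is a mixture of oblivious sequences.

In a given slot and state, the expected one-slot regrets of two distinct instances sum to at least $1/(2K)$. So each state gives regret below $1/(4K)$ to at most one instance. Summed over the instances, the regret of every slot is therefore at least $(K+1-m)/(4K)\ge1/(4K)$. Hence $(K+1)R\ge T/(4K)$. ∎
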